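# The refined Jensen inequality in Hilbert spaces: a counterexample and corrected forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Leorato (2009) asserts that a lower semicontinuous convex function $f$ on a Hilbert space satisfies

$$\mathbb E(f(X)\mid X\in A)\ge \mathbb E(f(X)\mid X\in B)$$

whenever $B\subset A$ are closed bounded convex sets with the same barycenter. It also asserts the converse for absolutely continuous $X$. Both implications are false, so the theorem has no proof at full strength. We prove corrected forms instead.

On the line, the inequality follows from a single secant. For atomless laws of full support on an interval, it characterizes convexity up to null sets among locally integrable functions. For any law with a density on $\mathbb R^d$, $d\ge2$, the only locally integrable functions that satisfy it are those that are affine almost surely. A weighted version, with an optimal weight, holds for lower semicontinuous convex functions on every Hilbert space. It characterizes convexity among continuous functions integrable on bounded sets, provided that the law has a positive density on $\mathbb R^d$ or is a nondegenerate centered Gaussian.

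*Key words:* Jensen's inequality, barycenter, convex order, nested convex sets, counterexample.

*MSC:* 60E15, 26B25

## 1 Introduction

Jensen's inequality compares the mean of a convex function with its value at the mean. It is natural to ask whether the first quantity decreases towards the second as the distribution is conditioned on smaller and smaller sets.

Let $X$ be a random element of a real Hilbert space $\mathfrak X$, with law $P$. For a bounded Borel set $A$ with $P(A)>0$, write $\mathbb E(f|A)=\mathbb E(f(X)\mid X\in A)$. The barycenter $m_A$ is the vector satisfying $\langle m_A,u\rangle=\mathbb E(\langle\cdot,u\rangle|A)$ for all $u$. A lower semicontinuous convex $f$ is the supremum of its continuous affine minorants, and this gives Jensen's inequality

$$\mathbb E(f|A)\ge f(m_A).\tag{1.1}$$

Call a pair $(A,B)$ *admissible* if $B\subseteq A$ are closed, bounded and convex, $P(B)>0$, and $m_A=m_B$. Theorem 4 of Leorato (2009) states that every lower semicontinuous convex $f$ satisfies

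$$\mathbb E(f|A)\ge\mathbb E(f|B)\quad\text{for every admissible pair }(A,B).\tag{1.2}$$

It states further that (1.2) forces a lower semicontinuous $f$ to be convex when $X$ is absolutely continuous, in the sense that $\langle X,u\rangle$ has a density for every $u\neq0$. (That paper also allows the null set $B=\{m_A\}$, for which the inequality is just (1.1).)

**This theorem is false.** Example 2 refutes the direct implication in the plane, and Example 1 refutes the converse on the line. In its place we prove three results.

- On an interval, convexity implies (1.2) for every law. For atomless laws of full support and locally integrable $f$, the converse holds up to a null set (Theorem 1).
- If $P$ has a density on $\mathbb R^d$, $d\ge2$, a locally integrable $f$ satisfies (1.2) exactly when it is $P$-a.e. affine (Theorem 2). Thus no assumption on the density can rescue the original statement.
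- In every Hilbert space, lower semicontinuous convex functions satisfy a version of (1.2) weighted by $P(B)/P(A)$. For continuous functions integrable on bounded sets, this version characterizes convexity under positive densities on $\mathbb R^d$ and under nondegenerate centered Gaussian laws (Theorem 3 and Corollary 1).

The inequality on the line is due to Karlin and Novikoff (1963). Subtracting a secant is the standard way to prove it, and Leorato does so for strictly convex $f$. We only observe that one secant handles every convex $f$. The weighted inequality is a case of the known superadditivity of the Jensen functional; see Dragomir, Pečarić and Persson (1996) and Dragomir (2012).

The closest work in higher dimension is by Fischer and Slodkowski (2001, 2014). They give conditions under which the Lebesgue mean of every convex function over one set is at most its mean over another. We know these two papers only through their abstracts, and we claim no priority for the fact that inclusion and a common barycenter are insufficient. Rademacher (2012) shows that, in dimension at least three, removing a tip close to the centroid can increase the determinant of the covariance matrix of a convex body. Example 2 uses the same mechanism.

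We have not found Theorem 2 in the literature. Its proof uses thin convex sets with concave profiles, an idea familiar from the localization method of Kannan, Lovász and Simonovits (1995). The regularization and the maximum principle in Section 2 are borrowed from the theory of subharmonic functions.

Section 2 treats the line and Section 3 treats higher dimensions. The empirical results of Leorato (2009) are not examined here.

Throughout, integrability of $f$ refers to $P$. For an admissible pair we write $m=m_A=m_B$ and $\theta=P(B)/P(A)$. If $\theta<1$, then

$$\mathbb E(g|A)=\theta\,\mathbb E(g|B)+(1-\theta)\,\mathbb E(g|A\setminus B).\tag{1.3}$$

Taking $g$ linear shows that $m_{A\setminus B}=m$.

## 2 Convex functions of a real variable.

Let $P$ be a law on a nondegenerate interval $I$. Admissible pairs now consist of compact subintervals of $I$. Call $P$ *regular* if it has no atoms and gives positive mass to every nondegenerate subinterval.

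**Theorem 1** *Let $f:I\to\mathbb R$ be Borel and integrable on compact subintervals.*

*(i) If $f$ is convex, then (1.2) holds, whatever $P$ is. For a pair with $\theta<1$, equality holds only if $f$ is $P$-a.e. affine on $A$.*

*(ii) If $P$ is regular, then (1.2) holds if and only if $f$ agrees $P$-a.e. with a convex function on the interior of $I$. If moreover $f$ is continuous, then (1.2) holds if and only if $f$ is convex.*

**Proof of (i).** We may assume $\theta<1$. Since $m_{A\setminus B}\in B$, the set $A\setminus B$ has mass on both sides of $B$, so $B$ lies in the interior of $I$. Let $\ell$ be the secant of $f$ at the endpoints of $B$, or a supporting line if $B$ is a point. Then $g=f-\ell$ is nonpositive on $B$ and nonnegative outside $B$. As $\ell$ has the same mean on $A$ and on $B$, (1.3) gives

$$\mathbb E(f|A)-\mathbb E(f|B)=(1-\theta)\big[\mathbb E(g|A\setminus B)-\mathbb E(g|B)\big]\ge0.\tag{2.4}$$

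Equality forces $g=0$ a.e. on $A$. ∎

Now let $P$ be regular. The barycenter of $[u,v]$ lies in $(u,v)$, is continuous in $(u,v)$, and increases strictly with $v$. By sliding $[x-r,x]$ to $[x,x+r]$, we see that every interior point $x$ of $I$ is the barycenter of arbitrarily short intervals.

**Lemma 1** *Let $P$ be regular on an open interval $I$. Let $g:I\to[-\infty,\infty)$ be upper semicontinuous and integrable on compact subintervals. If $g(m_A)\le\mathbb E(g|A)$ for every nondegenerate compact subinterval $A$, then $g$ is finite and convex.*

**Proof.** Let $x<y$ in $I$, and let $\ell$ be affine with $\ell\ge g$ at $x$ and $y$. Suppose that $g-\ell$ has a positive maximum $M$ on $[x,y]$, and let $c\in(x,y)$ be the smallest maximizer. Choose an interval $A\subset[x,y]$ with barycenter $c$. It has mass to the left of $c$, so

$$M=(g-\ell)(c)\le\mathbb E(g-\ell|A)<M,$$

a contradiction. Hence $g\le\ell$ on $[x,y]$.

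If $g(x)=-\infty$, letting $\ell(x)\to-\infty$ gives $g=-\infty$ on $[x,y)$, contrary to integrability. So $g$ is finite, and taking $\ell$ to be its secant proves convexity. ∎

**Proof of Theorem 1(ii).** The argument for (i) also proves the "if" part, because the endpoints of $I$ are null. Conversely, assume (1.2). Using only compact intervals in the interior of $I$, define

$$g(x)=\inf\{\mathbb E(f|A):m_A=x\}.$$

An interval with barycenter $x$ contains all sufficiently short intervals with barycenter $x$. By (1.2), the infimum is therefore the limit of $\mathbb E(f|A)$ as such intervals shrink to $x$. The distribution function of $P$ is a homeomorphism of the interior of $I$ onto $(0,1)$ that carries $P$ to Lebesgue measure. Lebesgue's differentiation theorem thus gives $g=f$ $P$-a.e. In particular, $g(m_A)\le\mathbb E(g|A)$ for every $A$.

The set $\{g<c\}$ is the image of the open set $\{(u,v):u<v,\ \mathbb E(f|[u,v])<c\}$ under the open map $(u,v)\mapsto m_{[u,v]}$. Hence $g$ is upper semicontinuous, and it is convex by Lemma 1. If $f$ is continuous, then $f=g$ throughout the interior of $I$, and convexity extends to the endpoints. ∎

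**Example 1** Let $P$ be uniform on $[-1,1]$, and let $f=-\mathbf 1_{\{0\}}$. This function is lower semicontinuous and not convex. All its conditional means vanish, so (1.2) holds. Inequality (1.1) holds too, so allowing null singletons changes nothing. The converse implications in Theorems 1 and 4 of Leorato (2009) therefore fail as stated.

## 3 Functionals on a Hilbert space.

### 3.1 Failure of the inequality.

**Example 2** In $\mathbb R^2$, let

$$A=\{|x_1|+|x_2|\le1\},\qquad B=A\cap\{|x_2|\le\tfrac12\},\qquad f(x)=x_1^2,$$

and let $P$ be uniform on $A$. Both sets have barycenter $0$. Their sections at height $x_2$ are the intervals $[-s,s]$ with $s=1-|x_2|$. Hence

$$\mathbb E(f|A)=\frac{\int_0^1\frac23s^3\,ds}{\int_0^12s\,ds}=\frac16
\;<\;\frac5{24}=\frac{\int_{1/2}^1\frac23s^3\,ds}{\int_{1/2}^12s\,ds}=\mathbb E(f|B).$$

The example embeds in every Hilbert space of dimension at least two. In a separable space it can also be kept absolutely continuous. Add to $X$ an independent nondegenerate centered Gaussian vector in the orthogonal complement of the plane, and replace $A$ and $B$ by their products with the closed unit ball of that complement.

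**Remark 1** The proof in Leorato (2009) breaks down in the chain of inequalities following its formula (3.9). There $B=\{f\le\min_jh_j\}$ with $h_j$ affine. Each $x\in A\setminus B$ satisfies $f(x)\ge h_l(x)$ for some $l$, but this index depends on $x$, and it is held fixed during the integration. The case of a single affine function, treated just before, is correct. Indeed, (2.4) applies in any Hilbert space if $f$ is integrable on $A$ and some continuous affine $\ell$ satisfies $f\le\ell$ on $B$ and $f\ge\ell$ on $A\setminus B$.

### 3.2 The functions that satisfy the inequality.

We use two classical results.

**Brouwer's theorem.** *A continuous map of a closed Euclidean ball into itself has a fixed point.*

**Lebesgue's theorem for vector-valued functions.** *If $V$ is a separable Banach space and $u:\mathbb R^k\to V$ is locally Bochner integrable, then for almost every $w_0$,*

$$\delta^{-k}\int_{|w-w_0|\le\delta}\|u(w)-u(w_0)\|\,dw\to0\qquad(\delta\to0).$$

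The latter follows from the scalar theorem applied to $\|u-e\|$, with $e$ in a countable dense subset of $V$.

Write points of $\mathbb R^d$ as $(t,w)\in\mathbb R\times\mathbb R^{d-1}$, and take $V=L^1[-R,R]$ for $R=1,2,\dots$. For a locally Lebesgue integrable $u$ on $\mathbb R^d$ and almost every $w_0$, we obtain

$$u(t,w_0+\delta w)\longrightarrow u(t,w_0)\quad\text{in }L^1_{\rm loc}(dt\,dw)\text{ as }\delta\to0.\tag{3.5}$$

**Theorem 2** *Let $d\ge2$, let $P$ have a Lebesgue density $p$ on $\mathbb R^d$, and let $f:\mathbb R^d\to\mathbb R$ be Borel and integrable on bounded sets. The following are equivalent:*

*(i) $f$ agrees $P$-a.e. with an affine function;*

*(ii) $f$ satisfies (1.2).*

**Proof.** (i)⇒(ii) is immediate. Assume (ii), take $p$ Borel, and put $S=\{p>0\}$.

*Step 1: in each direction, on almost every line $L$, the function $f$ is a.e. affine on $L\cap S$.*

Choose coordinates in which the direction is the $t$-axis. Fix $w_0$ such that (3.5) holds for both $p$ and $fp$. Put $q(t)=p(t,w_0)$ and $F(t)=f(t,w_0)$. If $q=0$ a.e., there is nothing to prove. Otherwise take $J=[-R,R]$ with $\int_Jq>0$. All integrals in $t$ below are over $J$.

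Let $h$ be a polynomial with $\int hq=\int thq=0$. We claim that

$$\int Fhq=0.\tag{3.6}$$

Set $\varphi(t)=C(R^2+1-t^2)$, with $C$ so large that $\varphi+h$ is concave and $|h|\le\varphi/2$ on $J$. The Gram matrix of $1,t$ under $q\,dt$ is invertible, so there is an affine $k$ with $\int kq=0$ and $\int tkq=\int\varphi q$. For $z=(s,v)\in\mathbb R\times\mathbb R^{d-1}$, define

$$\begin{aligned}
A&=\{(t,w):t\in J,\ |w_1|\le2\varphi(t),\ |w_j|\le2\text{ for }j\ge2\},\\
B_z&=\{(t,w+v):t\in J,\ |w_1|\le(\varphi+h+sk)(t),\ |w_j|\le1\text{ for }j\ge2\}.
\end{aligned}$$

For $z$ in a small closed ball $K$ about $0$, the function $\varphi+h+sk$ is positive and concave, and $B_z$ is a compact convex subset of $A$. Under the measure $q(t)\,dt\,dw$, the mass of $B_z$ is a positive constant. The barycenters of $A$ and $B_z$ are $(\tau,0)$ and $(\tau,0)+z$, where $\tau=\int t\varphi q/\int\varphi q$.

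Let $m^\delta$ denote barycenters under $p(t,w_0+\delta w)\,dt\,dw$. For small $\delta$, the map

$$z\mapsto z-m^\delta_{B_z}+m^\delta_A$$

is defined on $K$, and it is continuous by dominated convergence. All the sets $B_z$ lie in $A$, so (3.5) shows that this map tends to $0$ uniformly on $K$ as $\delta\to0$. By Brouwer's theorem it has a fixed point $z_\delta$ for small $\delta$, and $z_\delta\to0$.

The images of $A$ and $B_{z_\delta}$ under $(t,w)\mapsto(t,w_0+\delta w)$ form an admissible pair for $P$. Apply (1.2) to this pair and let $\delta\to0$. By (3.5),

$$\frac{\int F\varphi q}{\int\varphi q}\ge\frac{\int F(\varphi+h)q}{\int\varphi q}.$$

Thus $\int Fhq\le0$. Replacing $h$ by $-h$ proves (3.6).

Now choose an affine $\ell$ such that $(F-\ell)q$ is orthogonal to $1$ and $t$. Every polynomial is the sum of an affine function and a polynomial $h$ as above. By (3.6), $(F-\ell)q$ is therefore orthogonal to all polynomials, and it vanishes a.e. on $J$ by the Weierstrass theorem. The functions $\ell$ obtained for different $R$ agree on a set of positive length, so they coincide. Letting $R\to\infty$ completes the step.

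*Step 2: one affine function works on all of $S$.*

We need two facts, in which "almost every" refers to Lebesgue measure.

(a) For almost every $(x,y,t)\in\mathbb R^{2d+1}$ such that $x$, $y$ and $(1-t)x+ty$ lie in $S$,

$$f((1-t)x+ty)=(1-t)f(x)+tf(y).$$

(b) If $G$ is Borel, then for almost every $(x,y)\in G\times\mathbb R^d$ the line through $x$ and $y$ meets $G$ in positive length.

To see these, write $y=x+ru$ with $|u|=1$, fix $u$, and apply Fubini's theorem along the lines parallel to $u$. Then (a) follows from Step 1. For (b), the points of $G$ on lines that meet $G$ in length zero form a null set.

Let $X_0,\dots,X_d$ have law $P$ and let $T_1,\dots,T_d$ be standard normal, all independent. The $X_i$ are almost surely affinely independent. Let $\ell$ be the random affine function that agrees with $f$ at these points, and put

$$Y_0=X_0,\qquad Y_i=(1-T_i)Y_{i-1}+T_iX_i.$$

Each triple $(Y_{i-1},X_i,T_i)$ has a density. By induction and (b), the event $\{Y_0,\dots,Y_i\in S\}$ has positive probability. By induction and (a), $f(Y_i)=\ell(Y_i)$ almost surely on this event.

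Given $X_0,\dots,X_d$, the vector $Y_d$ has a density. Indeed, its barycentric coordinates $T_i\prod_{j>i}(1-T_j)$, $1\le i\le d$, have a triangular Jacobian matrix that is a.e. nonsingular. Hence, for some realization of $\ell$, the set $G=\{x\in S:f(x)=\ell(x)\}$ has positive Lebesgue measure.

For almost every $(x,y)\in G\times S$, fact (b) provides a $t\neq0$ such that $(1-t)x+ty\in G$ and the identity in (a) holds. That identity gives $f(y)=\ell(y)$. So $f=\ell$ a.e. on $S$. ∎

### 3.3 A weighted inequality and a convexity criterion.

**Theorem 3** *Let $\mathfrak X$ be a Hilbert space and let $f:\mathfrak X\to\mathbb R$. Consider the two properties:*

*(i) $f$ is convex and lower semicontinuous;*

*(ii) for every admissible pair $(A,B)$,*

$$\mathbb E(f|A)-f(m)\ \ge\ \frac{P(B)}{P(A)}\,\big[\mathbb E(f|B)-f(m)\big].\tag{3.7}$$

*For every law $P$, (i) implies (ii), with means taken in $(-\infty,\infty]$. The converse holds if $f$ is continuous, $\mathfrak X=\mathbb R^d$, and $P$ has a density that is positive Lebesgue-a.e.*

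**Proof.** (i)⇒(ii). The case $\theta=1$ is trivial. Otherwise (1.1) gives $\mathbb E(f|A\setminus B)\ge f(m)$, and we substitute this in (1.3).

(ii)⇒(i). Let $A$ be a nondegenerate compact box of any orientation, and let $K_z$ be the closed ball with center $z$ and radius $r$. The continuous map $z\mapsto m_A+z-m_{K_z}$ sends $K_{m_A}$ into itself. A fixed point gives a ball $B$ with barycenter $m_A$, and $B\subset A$ for small $r$. Letting $r\to0$ in (3.7), we get $\mathbb E(f|A)\ge f(m_A)$.

If $d=1$, Lemma 1 finishes the proof. If $d\ge2$, apply this inequality to $A=[u,v]\times(w_0+[-\delta,\delta]^{d-1})$ and let $\delta\to0$. By (3.5), for almost every $w_0$, the function $f(\cdot,w_0)$ satisfies the hypotheses of Lemma 1 for the law with density proportional to $p(\cdot,w_0)$. So $f$ is convex on almost every line in each direction, and by continuity on every line. ∎

**Remark 2** For each $\theta\in(0,1)$, the factor $\theta$ in (3.7) cannot be increased, even for densities in the plane. Take $B=[-1,1]^2$, $A=[-1,1]\times[-2,2]$ and $f(x)=x_1^2$. Spread mass $\theta$ uniformly on $B$, and mass $1-\theta$ uniformly on $\{|x_1|\le\varepsilon,\ 1<|x_2|\le2\}$, where $0<\varepsilon<1$. Then $f(m)=0$ and $\mathbb E(f|A)=(\theta+(1-\theta)\varepsilon^2)\,\mathbb E(f|B)$.

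**Corollary 1** *Let $P$ be a centered Gaussian law with injective covariance on a separable Hilbert space of dimension at least two. Let $f$ be continuous and integrable on bounded sets. Then $f$ satisfies (1.2) if and only if it is affine, and it satisfies (3.7) for all admissible pairs if and only if it is convex.*

**Proof.** Only necessity in infinite dimension remains to be shown. Let $H_n$, $n\ge2$, be spanned by the first $n$ vectors of an orthonormal eigenbasis of the covariance. The components of $X$ in $H_n$ and $H_n^\perp$ are independent, and the first has a positive density. The closed ball $C_r$ of radius $r$ about $0$ in $H_n^\perp$ has positive probability and barycenter $0$ under the second.

If $(A,B)$ is admissible in $H_n$, then $(A+C_r,B+C_r)$ is admissible for $P$, with the same $m$ and $\theta$. Since $A$ is compact, $f(y+z)\to f(y)$ uniformly in $y\in A$ as $z\to0$. Letting $r\to0$ therefore transfers either inequality to the restriction of $f$ to $H_n$. That restriction is affine by Theorem 2, or convex by Theorem 3, respectively. The union of the $H_n$ is dense and $f$ is continuous, so the result follows. ∎

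**Remark 3** In Corollary 1, the Gaussian hypothesis cannot be weakened to absolute continuity in Leorato's sense. Let $U$ be uniform on $[0,1]$ and let $X=(2^{-k}U^k)_{k\ge1}\in\ell^2$. Every nonzero continuous linear functional of $X$ is a nonconstant analytic function of $U$, and so has a density.

If $m_A=m_B$, the two conditional laws of $U$ have the same moments and hence coincide. Every admissible pair therefore has $\theta=1$, and every continuous $f$ satisfies both (1.2) and (3.7). This includes $f(x)=-|x_1-\frac14|$, which is not convex and does not agree almost surely with any continuous affine function.
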